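# Sharp Limits of Basis and Manifold Priors for Smooth Tensor Approximation from Lateral Slices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BMTA method of Chae et al. reconstructs a tensor from $d$ of its $n$ lateral slices by combining an $l$-term basis expansion with a nonnegative interpolation of the sampled slices. Its error bound contains a model-mismatch term. We determine how small this term can be made in the worst case over noiseless trajectories with $s\ge3$ bounded derivatives, for $l\le d$ and $4\le d\le n/4$. If the interpolation weights in each row sum to at most $B$, the optimal root-mean-square error is, up to constants depending only on $s$,

$$(1-B)_+\,l^{-s}+d^{-2}\Big(\min\big\{d,\ l+((B-1)_+\,l\,d^2)^{1/3}\big\}\Big)^{2-s}.$$

The lower bound holds for one explicit tensor with slices of side about $\sqrt{8d}$, even if the samples, basis, weights and coefficients are chosen with full knowledge of that tensor. A linear method attains it from the two end slices and $d-2$ uniformly random ones. Thus Korovkin's $d^{-2}$ barrier survives every fixed-rank correction when $B=1$, whereas for $B=2$ a single constant basis vector gives the sharp order $d^{-2(s+1)/3}$. BMTA's own averaging rule, with data-independent weights and a Legendre or DCT basis of dimension at least three, cannot beat the order $\min\{l^{-s},d^{-2}\}$.

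## I. Introduction

When a tensor records a matrix evolving along a path, such as a Hessian along a reaction coordinate, each lateral slice may require an expensive computation. The remaining slices must then be inferred from a few samples. Chae, Saleem, Bac, Mallikarjun Sharada and Mitra [1] proposed Basis and Manifold prior Tensor Approximation (BMTA) for this task. It fits a global basis, forms a local interpolant with nonnegative weights, and computes a Tucker approximation that balances the two.

The bound in [1, Theorem 1] contains a term that does not decay with the iterations, namely the error of the combined priors. Better samples, bases, kernels or coefficients might all reduce it. We ask how far it can be reduced.

Each prior is well understood separately. For functions with $s$ bounded derivatives, the best $l$-dimensional space gives error of order $l^{-s}$ [2]. Nonnegative interpolation from $d$ samples saturates at order $d^{-2}$, however large $s$ is. This phenomenon was found by Korovkin [3] for polynomial operators. It was extended to positive operators of finite rank by Videnskii [4], and to shape-preserving operators in $L^p$ by Sidorov [5].

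These saturation theorems do not apply to the combination, because the basis term destroys positivity. The width bound does apply, but gives only $(d+l)^{-s}$. We are not aware of an earlier result locating the answer between these orders. It turns out to depend on a third parameter, the row sum $B$ of the weights. For noiseless trajectories with $s\ge3$, $l\le d$ and $4\le d\le n/4$, our contributions are as follows.

- **A lower bound for all designs.** For slices of side at least $\sqrt{8d}$, we construct a smooth tensor that is far from every combination of the two priors, including data-dependent ones. Against data-independent designs, a rank-one tensor suffices.
- **A matching construction.** A linear method attains the bound for every $B\ge0$, without logarithmic loss, under uniform sampling with the two end slices included. For $B\ge1+(l/d)^2$ it can use the Legendre or discrete cosine transform (DCT) basis.
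- **A limit on averaging.** With either of these bases, $l\ge3$ and data-independent weights, BMTA's averaging does not improve on the better of the two separate orders.

## II. Preliminaries

We use the tensor notation of [1], [6]. In particular, $\mathcal X\times_2\mathbf A$ has mode-2 unfolding $\mathbf A\mathbf X_{(2)}$. For a tensor with $n$ lateral slices, or a matrix or vector with $n$ rows, let $\|\cdot\|_n=n^{-1/2}\|\cdot\|_F$. Write $x_+=\max\{x,0\}$.

An integer $s\ge3$ is fixed throughout. The positive constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $s$. Slice $j\in[n]$ has position $t_j=(j-\frac12)/n$. We identify indices with their positions, and functions with their vectors of grid values. A subscript $\Omega$ restricts to the rows in $\Omega$.

**Definition 1 (Smooth trajectories).** The class $\mathcal F_s$ consists of the tensors $\mathcal H\in\mathbb R^{m\times n\times m}$ with $\mathcal H(:,j,:)=\mathbf H(t_j)$, where $\mathbf H$ is a $C^s$ map from $[0,1]$ to the symmetric matrices and $\|\mathbf H^{(r)}(t)\|_F\le1$ for $0\le r\le s$. A scalar function $f$ satisfying these bounds is a *profile*. It defines the rank-one tensor $\mathcal H_f=\mathbf e_1\circ f\circ\mathbf e_1\in\mathcal F_s$.

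**Definition 2 (Standard bases).** A matrix $\mathbf S\in\mathbb R^{n\times l}$ is *standard* if its column space is
$$V=\operatorname{span}\{\cos(r\vartheta(t)):0\le r<l\},$$
where $\vartheta(t)=\pi t$ or $\vartheta(t)=\arccos(t-\frac12)$. The first choice is the DCT space. The second is the space of polynomials of degree below $l$, spanned by the Legendre basis.

## III. Problem Formulation and Reconstruction

### A. System model

Throughout, $1\le l\le d$, $4\le d\le n/4$ and $B\ge0$.

**Two-prior approximants.** A *design* consists of a set $\Omega\subset[n]$ of size $d$, a matrix $\mathbf S\in\mathbb R^{n\times l}$, and an entrywise nonnegative matrix $\mathbf\Lambda\in\mathbb R^{n\times d}$ with row sums at most $B$. The columns of $\mathbf\Lambda$ are indexed by $\Omega$. With $\mathcal C=\mathcal H(:,\Omega,:)$, the approximants of this design are

$$\mathcal W=\mathcal Q\times_2\mathbf S+\mathcal C\times_2\mathbf\Lambda,\qquad \mathcal Q\in\mathbb R^{m\times l\times m}.\tag{1}$$

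**Relation to BMTA.** Let $\hat{\mathcal Q}$ minimize the least-squares error of the basis model on the sampled slices, and let $\hat{\mathbf\Lambda}\ge0$ contain the kernel weights. BMTA minimizes
$$\alpha\|\hat{\mathcal Q}\times_2\mathbf S-\mathcal X\|_F^2+(1-\alpha)\|\mathcal C\times_2\hat{\mathbf\Lambda}-\mathcal X\|_F^2$$
over Tucker tensors $\mathcal X$ of prescribed ranks. Up to an additive constant, this objective is $\|\mathcal X-\mathcal W_\alpha\|_F^2$, where

$$\mathcal W_\alpha=\alpha\,\hat{\mathcal Q}\times_2\mathbf S+(1-\alpha)\,\mathcal C\times_2\hat{\mathbf\Lambda}.\tag{2}$$

This tensor has the form (1), and the mismatch term in [1, Theorem 1] is exactly $\|\mathcal H-\mathcal W_\alpha\|_F$. We use only these definitions from [1].

### B. Reconstruction

Our scheme takes a sample $1=i_1<\dots<i_d=n$ and a power of two $K$ with $1\le K\le d$. Put $\beta=\min\{B,1\}$.

**1. Linear interpolation.** Let $\Omega_2=\{i_p:p\text{ even},\ p<d\}$ and $\Omega_1=\Omega\setminus\Omega_2$. Let $\mathbf L\in[0,1]^{n\times d}$ perform piecewise linear interpolation on $\Omega_1$, with zero columns on $\Omega_2$. We abbreviate $\mathbf Lf_\Omega$ to $\mathbf Lf$. Let $g_j$ be the length of the smallest closed interval that contains $t_j$ and has endpoints in $\Omega_1$.

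**2. Coarse polynomial fits.** At level $\nu=0,\dots,\log_2K$, partition $[0,1)$ into half-open cells of length $w_\nu=2^\nu/K$. Split each cell $J$ into $2s$ equal half-open pieces. Call $J$ *usable* if every odd-numbered piece meets $\Omega_2$. In that case, take the leftmost such node in each odd-numbered piece. These $s$ nodes form a set $X_J$, with Lagrange cardinal polynomials $q_{J,i}$, $i\in X_J$.

**3. Correction.** Row $j$ *passes* level $\nu$ if its cell at that level is usable and $g_j\le2^{\nu/2}/d$. Assign the row the first level it passes, and the corresponding cell $J$. Set

$$T_{ji}=q_{J,i}(t_j)-\beta(\mathbf Lq_{J,i})_j\quad(i\in X_J),\tag{3}$$

with all other entries zero. A row that passes no level is *exceptional* and is zero in $\mathbf T$. The output is $\mathcal C\times_2(\beta\mathbf L+\mathbf T)$.

Fitting a coarse model and interpolating its residual is the classical Boolean sum [7], and is related to parametrically guided smoothing [8]. The issue here is how large $K$ can be while the output still has the form (1).

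## IV. Main Theorems and Analysis

### A. Preliminaries

Define $a=(1-B)_+$, $b=(B-1)_+$, and

$$\kappa_0=l+(b\,l\,d^2)^{1/3},\qquad\kappa=\min\{d,\kappa_0\},\qquad\rho=a\,l^{-s}+d^{-2}\kappa^{2-s}.\tag{4}$$

Then $l\le\kappa\le d$, and $\kappa=\kappa_0=l$ whenever $a>0$.

### B. Main results

**Theorem 1 (Lower bound).**

*(i) If $m(m+1)\ge8d$, there is a tensor $\mathcal H\in\mathcal F_s$ such that $\|\mathcal H-\mathcal W\|_n\ge c\rho$ for every design and every $\mathcal Q$ in (1).*

*(ii) Let $m\ge1$. For every random design whose law does not depend on the tensor, there is a profile $f$ with $\mathbb E\min_{\mathcal Q}\|\mathcal H_f-\mathcal W\|_n^2\ge c\rho^2$.*

**Theorem 2 (Attainment).** *Let $\Omega$ consist of $1$, $n$ and a uniformly random $(d-2)$-subset of the other indices. There is a design depending only on $\Omega$ and the parameters, with $\mathbf\Lambda\in[0,1]^{n\times d}$, and a linear rule $\mathcal C\mapsto\mathcal Q$, such that for every $m$,*
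$$\mathbb E\sup_{\mathcal H\in\mathcal F_s}\|\mathcal H-\mathcal W\|_n^2\le C\rho^2 .$$
*If $B\ge1+(l/d)^2$, either standard basis can be used.*

**Theorem 3 (BMTA averaging).** *Let $\mathbf S$ be standard with $l\ge3$, and fix $\alpha\in[0,1]$. Let $(\Omega,\hat{\mathbf\Lambda})$ have any law that does not depend on the tensor, where $\hat{\mathbf\Lambda}\ge0$ has arbitrary row sums. Then some profile $f$ satisfies*
$$\big(\mathbb E\|\mathcal H_f-\mathcal W_\alpha\|_n^2\big)^{1/2}\ge c\big(\alpha l^{-s}+(1-\alpha)d^{-2}\big).$$
*For this input, $\mathcal W_\alpha$ is the global minimizer of the BMTA objective for all positive Tucker ranks.*

The proofs are in Section V.

### C. Discussion

**Interpreting the rate.** The quantity $\kappa$ counts the cells on which the curvature error of linear interpolation can be corrected. With normalized weights, each cell uses up basis vectors, so $\kappa=l$.

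Excess weight offers another way to pay. A correction on $K$ cells has entries of size $(K/d)^2$, some of them negative. We add a rank-$l$ background that makes them nonnegative, and subtract it again through the basis term. For $K\ge l$, this background covers about $K/l$ cells in each row, at a cost of $K^3/(ld^2)$ in row sum. Equating the cost with $b$ gives the cube root in (4). Theorem 1 shows that no other use of the two priors gives a better order.

**Two thresholds.** Excess weight begins to help at $b\asymp(l/d)^2$. For $B\ge1$, the order $d^{-s}$ of unrestricted linear interpolation is reached exactly when $Bl\gtrsim d$.

**The Tucker step.** Theorem 1(i) concerns the mismatch term, before Tucker truncation. On the inputs of Theorem 1(ii), any entrywise linear coefficient rule gives a tensor $\mathcal W$ of rank at most one, which truncation leaves unchanged. In the other direction, if $\mathcal H$ lies in the Tucker model, a best fit to $\mathcal W$ is within $2\|\mathcal H-\mathcal W\|_n$ of $\mathcal H$, by the triangle inequality.

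## V. Proofs and Key Lemmas for the Main Results

We state four lemmas and then prove the theorems. The lemmas are proved in the appendices.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For an integer $1\le K\le n$, define $F:[0,1]\to\mathbb R^{3K}$ by

$$F_{k,r}(t)=u_k(t)^r\chi(u_k(t)),\qquad u_k(t)=Kt-k+\tfrac12,\tag{5}$$

for $k\in[K]$ and $r\in\{0,1,2\}$. At each $t$, at most two indices $k$ have $|u_k(t)|<1$. Hence there is $A=A(s)\ge1$ with

$$\|F^{(p)}(t)\|_1\le AK^p\qquad(0\le p\le s).\tag{6}$$

Let $\mathbf F$ be the matrix with rows $F(t_j)$. Define $k(j)$ by $t_j\in[(k(j)-1)/K,\,k(j)/K)$. For $\mathbf Z\in\mathbb R^{n\times3K}$, the local and total masses of row $j$ are
$$N_j=\sum_{r=0}^2|Z_{j,(k(j),r)}|,\qquad M_j=\sum_{k,r}|Z_{j,(k,r)}|.$$
Finally, let $\Delta_j=\min_{i\in\Omega}|t_i-t_j|$.

**Lemma 1.** *For every design, the residual $\mathbf Z=\mathbf\Lambda\mathbf F_\Omega-\mathbf F$ satisfies*
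$$N_j\ge\max\big\{a,\ \tfrac12\min(1,K^2\Delta_j^2)\big\},\qquad M_j\le4A(N_j+b).$$

**Remark.** The proof, in Appendix B, localizes Korovkin's three test functions. The second inequality says that positivity forces a fixed share of each residual row into its local block, apart from an allowance proportional to $b$.

**Lemma 2.** *Let $\mathbf Z,\mathbf Y\in\mathbb R^{n\times3K}$ with $\operatorname{rank}\mathbf Y\le l$. There is $\omega\in[0,1]^n$, with at most $n/4$ entries different from one, such that the masses of $\mathbf Z$ satisfy*
$$\frac1n\sum_j\omega_jN_j\le\frac{8l}{K}\cdot\frac1n\sum_j\omega_jM_j+\sqrt3\,\|\mathbf Z-\mathbf Y\|_n .$$

**Remark.** This is related to the principle that perturbed identity matrices have high rank [9]. The proof, in Appendix C, uses the reweighting theorem of Cohen et al. [10]. The same weights appear on both sides, which lets us combine Lemmas 1 and 2 without assuming that the basis is incoherent.

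**Lemma 3.** *Under the sampling of Theorem 2, the scheme of Section III-B satisfies*
$$\mathbb E\sup_{\mathcal H\in\mathcal F_s}\|\mathcal H-\mathcal C\times_2(\beta\mathbf L+\mathbf T)\|_n^2\lesssim(aK^{-s}+d^{-2}K^{2-s})^2 .$$
*If $\mathbf T$ is replaced by zero, the bound is $C(a+d^{-2})^2$.*

The proof is in Appendix D.

**Lemma 4.** *The matrix $\mathbf T$ has at most $2sK$ nonzero columns. If $\beta=1$ and $\mathbf S$ is standard, there is a matrix $\mathbf R$ with columns in $V$ such that $\mathbf T+\mathbf R$ is nonnegative and vanishes on the columns $\Omega_1$. For a constant $C_*=C_*(s)$, the entries of $\mathbf T+\mathbf R$ are at most $C_*K^2/d^2$, and its row sums are at most $C_*(K^2/d^2)(1+K/l)$.*

The proof is in Appendix E.

**Proof of Theorem 1.** We first construct a curve $G:[0,1]\to\mathbb R^{p}$, $p\le4d$, with $\|G^{(r)}(t)\|_1\le1$ for $0\le r\le s$, whose matrix of grid values satisfies

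$$\|\mathbf G-\mathbf\Lambda\mathbf G_\Omega-\mathbf S\mathbf Q\|_n\gtrsim\rho\quad\text{for every design and every }\mathbf Q.\tag{7}$$

Set $K=\lceil64A\kappa_0\rceil$.

*Case 1: $K\le d$.* Each sample is within distance less than $1/(8d)$ of at most $n/(4d)+1$ grid points. Since $d\le n/4$,

$$\#\{j:\Delta_j\ge1/(8d)\}\ge n/2.\tag{8}$$

Apply Lemma 2 to $\mathbf Z=\mathbf\Lambda\mathbf F_\Omega-\mathbf F$ and $\mathbf Y=-\mathbf S\mathbf Q$. Put $\bar N=n^{-1}\sum_j\omega_jN_j$. At least $n/4$ of the indices in (8) have $\omega_j=1$, so Lemma 1 gives
$$\bar N\ge\frac14\max\Big\{a,\frac{K^2}{128d^2}\Big\}\ge\frac a8+\frac{K^2}{2^{10}d^2}.$$
The bound on $M_j$, inserted in Lemma 2, gives
$$\bar N\le\frac{32Al}{K}(\bar N+b)+\sqrt3\,\|\mathbf Z-\mathbf Y\|_n .$$
Our choice of $K$ ensures $K\ge64Al$ and $K^3\ge2^{17}Abld^2$. Therefore
$$\sqrt3\,\|\mathbf Z-\mathbf Y\|_n\ge\frac{\bar N}2-\frac{32Alb}{K}\ge\frac a{16}+\frac{K^2}{2^{12}d^2}.$$
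Take $G=F/(AK^s)$, which satisfies the derivative bounds by (6). Here $K\asymp\kappa$, and $K\asymp l$ if $a>0$. This proves (7).

*Case 2: $K>d$.* Now $\kappa\asymp d$, and $l\asymp d$ if $a>0$. Thus $\rho\lesssim d^{-s}$, and the usual width argument suffices. Let $h=\lfloor n/(4d)\rfloor\ge n/(8d)$, and consider the $4d$ functions
$$\chi\big(2(nt/h-k+\tfrac12)\big),\qquad k\in[4d].$$
Their grid vectors have disjoint supports and equal norms. Each has at least $\max\{1,\lfloor h/2\rfloor\}\ge h/3$ entries equal to one. By the Eckart–Young theorem, their matrix has squared Frobenius distance at least $2dh/3\ge n/12$ from every matrix of rank at most $2d$.

Multiply these functions by a sufficiently small $cd^{-s}$ to obtain $G$. Since $\mathbf\Lambda\mathbf G_\Omega+\mathbf S\mathbf Q$ has rank at most $d+l\le2d$, (7) follows.

For (i), embed $\mathbb R^p$ isometrically in the symmetric $m\times m$ matrices, and let $\mathbf H$ be the image of $G$. Projecting each slice onto the embedded space does not increase the error, so (7) applies.

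For (ii), let $\sigma$ be uniform on $\{\pm1\}^p$. Every $f_\sigma=\langle G,\sigma\rangle$ is a profile. If $\mathbf P_S$ is the orthogonal projection onto the columns of $\mathbf S$, then for each design,
$$\mathbb E_\sigma\big\|(\mathbf I-\mathbf P_S)(\mathbf G-\mathbf\Lambda\mathbf G_\Omega)\sigma\big\|_n^2=\big\|(\mathbf I-\mathbf P_S)(\mathbf G-\mathbf\Lambda\mathbf G_\Omega)\big\|_n^2\gtrsim\rho^2 .$$
The quantity averaged on the left is $\min_{\mathcal Q}\|\mathcal H_{f_\sigma}-\mathcal W\|_n^2$. Average over the design, and choose the $\sigma$ with the largest expected error. ∎

**Proof of Theorem 2.** Let $\eta=\min\{1/(4s),1/(4\sqrt{C_*})\}$. If $\eta\kappa<1$, then $l\le\kappa\lesssim1$ and $\rho\asymp a+d^{-2}$. Take $\mathbf\Lambda=\beta\mathbf L$ and $\mathcal Q=0$, with any basis, and apply Lemma 3.

Otherwise, let $K$ be the largest power of two not exceeding $\eta\kappa$. Lemma 3 gives the required error. It remains to write the output in the form (1).

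If $b<(l/d)^2$, then $\kappa\le2l$ and $2sK\le l$. Take $\mathbf\Lambda=\beta\mathbf L$, and let the columns of $\mathbf S$ span a space containing those of $\mathbf T$.

If $b\ge(l/d)^2$, then $\beta=1$ and $\kappa^3\le8bld^2$. Take a standard basis and $\mathbf\Lambda=\mathbf L+\mathbf T+\mathbf R$. The matrices $\mathbf L$ and $\mathbf T+\mathbf R$ occupy disjoint columns, and $C_*K^2/d^2\le1$. Hence all entries of $\mathbf\Lambda$ lie in $[0,1]$. Its row sums are at most
$$1+C_*\frac{K^2}{d^2}\Big(1+\frac Kl\Big)\le1+\frac{2C_*\eta^2\kappa^3}{ld^2}\le1+b=B.$$
The remaining term, $-\mathcal C\times_2\mathbf R$, equals $\mathcal Q\times_2\mathbf S$ for $\mathcal Q=-\mathcal C\times_2(\mathbf S^\dagger\mathbf R)$. ∎

**Proof of Theorem 3.** Let $\varepsilon$ be the supremum of $(\mathbb E\|\mathcal H_f-\mathcal W_\alpha\|_n^2)^{1/2}$ over profiles. We may assume it is finite.

Put $z=\cos\vartheta$. The space $V$ consists of the polynomials of degree below $l$ in the injective function $z$. Since $d\ge l$, least squares on $\Omega$ reproduces $V$. In particular it reproduces $1,z,z^2$, each of which is a bounded multiple of a profile. Thus the vectors
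$$e_r=(1-\alpha)\big(\hat{\mathbf\Lambda}(z^r)_\Omega-z^r\big),\qquad r=0,1,2,$$
satisfy $\mathbb E\|e_r\|_n^2\lesssim\varepsilon^2$. Moreover,
$$(1-\alpha)\sum_i\hat\Lambda_{ji}=1-\alpha+e_0(j),$$
$$(1-\alpha)\sum_i\hat\Lambda_{ji}(z_i-z_j)^2=e_2(j)-2z_je_1(j)+z_j^2e_0(j).$$

By (8) and $n\ge16$, at least $n/4$ indices have both $\Delta_j\ge1/(8d)$ and $t_j\in[\frac1{16},\frac{15}{16}]$. For these, and for either basis, $|z_i-z_j|\gtrsim|t_i-t_j|\gtrsim1/d$ for all $i\in\Omega$. The two identities then give $(1-\alpha)d^{-2}\lesssim\sum_r|e_r(j)|$. Hence $\varepsilon\gtrsim(1-\alpha)d^{-2}$.

Next, rescale each row of $\hat{\mathbf\Lambda}$ whose sum exceeds one so that its sum is one. For every profile, this changes slice $j$ of (2) by at most $|e_0(j)|$. The modified approximant therefore has error at most $C\varepsilon$, and it belongs to a design with $B=1-\alpha$. Theorem 1(ii) gives $\varepsilon\gtrsim\alpha l^{-s}$. The two bounds together prove the inequality.

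Finally, on input $\mathcal H_f$, the tensor $\mathcal W_\alpha$ has the form $\mathbf e_1\circ\hat f\circ\mathbf e_1$. It is feasible for all positive Tucker ranks, so it minimizes $\|\mathcal X-\mathcal W_\alpha\|_F$. ∎

## VI. Comparison of Rates

Table I specializes the theorems. Its last column takes $s=4$ and $l=\lceil\sqrt d\,\rceil$, so that both separate priors have order $d^{-2}$.

**Table I.** Worst-case error orders.

| Method | General order | $s=4$, $l=\lceil\sqrt d\,\rceil$ |
|---|---|---|
| BMTA averaging, as in Theorem 3 | at least $\min\{l^{-s},d^{-2}\}$ | at least $d^{-2}$ |
| Best design, $B=1/2$ | $l^{-s}$ | $d^{-2}$ |
| Best design, $B=1$ | $d^{-2}l^{2-s}$ | $d^{-3}$ |
| Best design, $B=2$ | $d^{-2(s+1)/3}\,l^{-(s-2)/3}$ | $d^{-11/3}$ |
| Best design, $B\ge1+d/l$ | $d^{-s}$ | $d^{-4}$ |

## VII. Conclusions

For noiseless smooth trajectories with $l\le d$ and $4\le d\le n/4$, we determined the best worst-case accuracy of a basis expansion combined with nonnegative slice interpolation. The combination can improve polynomially on BMTA's averaging, and the row sum of the weights determines by how much. We have not treated noise. We also leave open whether a standard basis attains the optimal order for $B<1+(l/d)^2$, where our construction builds the basis from the sample positions.

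## Appendix A. Technical Preliminaries

**Lemma 5** (Cohen et al. [10, Lemma 1]). *For every $\mathbf S\in\mathbb R^{n\times l}$ and $\tau>0$, there is a diagonal matrix $\mathbf D$ with diagonal entries in $[0,1]$, at most $l/\tau$ of them different from one, such that the orthogonal projection onto the columns of $\mathbf D\mathbf S$ has all diagonal entries at most $\tau$.*

**Lemma 6.** *Let $V$ be as in Definition 2. For every partition of $[0,1)$ into $K'$ equal half-open cells $J$, there are $\psi_J\in V$ with*
$$\mathbf 1_J\le\psi_J\le C,\qquad\sum_J\psi_J\le C(1+K'/l)\quad\text{on }[0,1].$$

*Proof.* The normalized Fejér kernel
$$\Phi(x)=\Big(\frac{\sin(lx/2)}{l\sin(x/2)}\Big)^2$$
is an even trigonometric polynomial of degree $l-1$. It satisfies $\Phi(x)\ge4/\pi^2$ for $|x|\le\pi/l$, and $\Phi(x)\le\min\{1,\pi^2/(lx)^2\}$ for $|x|\le\pi$. For $y_k=(k-\frac12)/l$, $k\in[l]$, put
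$$\varphi_k(t)=\frac{\pi^2}4\Big[\Phi\big(\vartheta(t)-\vartheta(y_k)\big)+\Phi\big(\vartheta(t)+\vartheta(y_k)\big)\Big].$$
This function is nonnegative and belongs to $V$, because the sine terms cancel.

Both choices of $\vartheta$ take values in $[0,\pi]$ and satisfy $|t-y|\le|\vartheta(t)-\vartheta(y)|\le\pi|t-y|$. For $x,x'\in[0,\pi]$, the distance from $x+x'$ to $2\pi\mathbb Z$ is at least $|x-x'|$. Consequently $\varphi_k\ge1$ on $[(k-1)/l,k/l)$, and
$$\varphi_k(t)\le C\min\{1,(l|t-y_k|)^{-2}\}.$$
Summing gives $\sum_k\varphi_k\le C$.

Let $\psi_J$ be the sum of those $\varphi_k$ for which $[(k-1)/l,k/l)$ meets $J$. Each $k$ is used for at most $K'/l+2$ cells, which proves the claim. ∎

## Appendix B. Proof of Lemma 1

Fix $j$ and put $k=k(j)$. Define
$$\mu(\phi)=\sum_{i\in\Omega}\Lambda_{ji}\phi(t_i),\qquad D(\phi)=\mu(\phi)-\phi(t_j).$$
Row $j$ of $\mathbf Z$ is $D(F)$.

Let $v(t)=K(t-t_j)=u_k(t)-u_k(t_j)$ and $\phi_r=v^r\chi(u_k)$ for $r=0,1,2$. Since $|u_k(t_j)|\le\frac12$, each $\phi_r$ is a combination of $F_{k,0},F_{k,1},F_{k,2}$ with coefficients of modulus at most one. Hence $|D(\phi_r)|\le N_j$. Also $\phi_0(t_j)=1$ and $\phi_1(t_j)=\phi_2(t_j)=0$. It follows that

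$$\mu(\phi_0)\ge1-N_j,\qquad\mu(\phi_2)\le N_j,\qquad0\le\mu(1-\phi_0)\le B-1+N_j.\tag{9}$$

The last inequality gives $N_j\ge a$. With $\delta=\min(1,K^2\Delta_j^2)$, we have $\phi_2\ge\delta\phi_0$ on $\Omega$. Thus $N_j\ge\delta(1-N_j)$, and $N_j\ge\delta/2$.

To bound $M_j$, write
$$F=F(t_j)\phi_0+K^{-1}F'(t_j)\phi_1+E,$$
where
$$E(t)=\phi_0(t)\big[F(t)-F(t_j)-F'(t_j)(t-t_j)\big]+(1-\phi_0(t))F(t).$$
Then $E(t_j)=0$. Taylor's theorem and (6) give $\|E\|_1\le\frac A2\phi_2+A(1-\phi_0)$ pointwise. By positivity of $\mu$ and (9),
$$M_j=\|D(F)\|_1\le2AN_j+\tfrac A2N_j+A(b+N_j)\le4A(N_j+b).\qquad∎$$

## Appendix C. Proof of Lemma 2

Write $\mathbf Y=\mathbf S\mathbf Q$ with $\mathbf S\in\mathbb R^{n\times l}$. Apply Lemma 5 with $\tau=4l/n$, and write $\mathbf D=\operatorname{diag}(\omega)$. Let $\mathbf P$ project orthogonally onto the columns of $\mathbf D\mathbf S$. Since $\mathbf P$ is positive semidefinite, $|P_{ji}|\le\sqrt{P_{jj}P_{ii}}\le4l/n$. Moreover,

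$$\mathbf D\mathbf Z=\mathbf P\mathbf D\mathbf Z+(\mathbf I-\mathbf P)\mathbf D(\mathbf Z-\mathbf Y).\tag{10}$$

Consider the seminorm $[\mathbf X]=\sum_j\sum_{r=0}^2|X_{j,(k(j),r)}|$. The left side of (10) has seminorm $\sum_j\omega_jN_j$.

Each value of $k(j)$ occurs at most $n/K+1\le2n/K$ times. Therefore
$$[\mathbf P\mathbf D\mathbf Z]\le\frac{4l}n\sum_i\omega_i\sum_j\sum_r|Z_{i,(k(j),r)}|\le\frac{8l}K\sum_i\omega_iM_i .$$

The seminorm involves $3n$ entries, and both $\mathbf I-\mathbf P$ and $\mathbf D$ are contractions. By Cauchy–Schwarz, the last term of (10) has seminorm at most $\sqrt{3n}\,\|\mathbf Z-\mathbf Y\|_F$. Add the two bounds and divide by $n$. ∎

## Appendix D. Proof of Lemma 3

For $\|\mathbf U\|_F=1$, the function $\langle\mathbf H(t),\mathbf U\rangle$ is a profile. The scheme is linear and acts entrywise. It therefore suffices to bound the scalar error in each row $j$, uniformly over profiles.

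**Sampling estimates.** Let $I\subset[0,1]$ be a half-open interval of length $\lambda$. It contains at least $n\lambda-1$ grid points. Put $p=(d-2)/(n-2)\ge d/(2n)$. A fixed set of $x$ indices misses $\Omega$ with probability at most $(1-p)^x$. Thus $I$ misses $\Omega$ with probability at most $e^{1-d\lambda/2}$.

Any three consecutive samples include a member of $\Omega_1$ and a member of $\Omega_2$. Splitting $I$ into thirds gives

$$\mathbb P(I\text{ misses }\Omega_1\text{ or misses }\Omega_2)\le9e^{-d\lambda/6}.\tag{11}$$

If $g_j>2\lambda$, then one of $[t_j-\lambda,t_j)$ and $[t_j,t_j+\lambda)$ lies in $[0,1]$ and misses $\Omega_1$. Hence

$$\mathbb P(g_j>x/d)\le18e^{-x/12},\qquad\mathbb E g_j^8\lesssim d^{-8}.\tag{12}$$

Since $dw_\nu\ge2^\nu$, row $j$ fails level $\nu$ with probability at most $9s\,e^{-2^\nu/(12s)}+18e^{-2^{\nu/2}/12}$. A row assigned level $\nu\ge1$ has failed level $\nu-1$, and an exceptional row has failed level $\log_2K$. Therefore

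$$\mathbb P(j\text{ has level }\nu)\le Ce^{-c2^{\nu/2}},\qquad\mathbb P(j\text{ is exceptional})\le Ce^{-c\sqrt K}.\tag{13}$$

**Interpolation estimates.** Suppose row $j$ has level $\nu$ and cell $J$. Let $J^*$ consist of the points of $[0,1]$ within distance $w_\nu$ of $J$. As $g_j\le w_\nu$, the interval defining $g_j$ lies in $J^*$. The error bound for linear interpolation gives

$$|\phi(t_j)-(\mathbf L\phi)_j|\le\tfrac18g_j^2\sup_{J^*}|\phi''|.\tag{14}$$

The nodes in $X_J$ are separated by at least $w_\nu/(2s)$. Put $p_J=\sum_{i\in X_J}f(t_i)q_{J,i}$. On $J^*$, for $r=0,2$,

$$|q_{J,i}^{(r)}|\lesssim w_\nu^{-r},\qquad|(f-p_J)^{(r)}|\lesssim w_\nu^{s-r}.\tag{15}$$

The first bound follows from the product formula for $q_{J,i}$. For the second, subtract from $f$ its Taylor polynomial of degree $s-1$ at the center of $J$, which interpolation reproduces. The remainder has $r$-th derivative $O(w_\nu^{s-r})$, and so does its interpolant by the first bound.

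**Error in one row.** Let $e=f-p_J$. By (3) and $\beta=1-a$, the error is
$$a\,e(t_j)+\beta\big(e(t_j)-(\mathbf Le)_j\big).$$
By (14) and (15), its modulus is at most
$$C\big(aw_\nu^s+2^\nu d^{-2}w_\nu^{s-2}\big)\le C2^{\nu s}\big(aK^{-s}+d^{-2}K^{2-s}\big).$$
The series $\sum_\nu4^{\nu s}e^{-c2^{\nu/2}}$ converges, so (13) gives the required contribution from nonexceptional rows.

In an exceptional row, the error is at most $a+g_j^2$. By Cauchy–Schwarz, (12) and (13), its contribution to the mean square is at most
$$C(a+d^{-2})^2e^{-c\sqrt K}\lesssim(a+d^{-2})^2K^{-2s},$$
which is also within the required bound. If $\mathbf T$ is replaced by zero, every row has error at most $a+g_j^2$, and (12) applies directly. Averaging over $j$ completes the proof. ∎

## Appendix E. Proof of Lemma 4

There are fewer than $2K$ cells over all levels, and each selects at most $s$ nodes. This bounds the number of nonzero columns of $\mathbf T$.

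Now let $\beta=1$. Since $\sum_iq_{J,i}=1$ and $\mathbf L$ reproduces constants, each row of $\mathbf T$ sums to zero. For a row of level $\nu$, (14) and (15) give
$$|T_{ji}|\le Cg_j^2w_\nu^{-2}\le\theta_\nu,\qquad\theta_\nu:=C_1\,2^{-\nu}K^2/d^2,$$
with $C_1=C_1(s)$.

Apply Lemma 6 at every level, and define
$$R_{ji}=\sum_\nu\theta_\nu\sum_{\substack{J\text{ usable at level }\nu\\ i\in X_J}}\psi_J(t_j).$$
Every column of $\mathbf R$ lies in $V$. Both $\mathbf R$ and $\mathbf T$ vanish on the columns $\Omega_1$.

If $T_{ji}\ne0$, then the cell $J$ assigned to row $j$ contains $t_j$ and has $i\in X_J$. Since $\psi_J(t_j)\ge1$, we get $R_{ji}\ge|T_{ji}|$. Hence $0\le\mathbf T+\mathbf R\le2\mathbf R$ entrywise.

Each node belongs to one cell per level, so $R_{ji}\le C\sum_\nu\theta_\nu\lesssim K^2/d^2$. Finally,
$$\sum_i(T_{ji}+R_{ji})=\sum_iR_{ji}\le s\sum_\nu\theta_\nu\cdot C\Big(1+\frac Kl\Big)\lesssim\frac{K^2}{d^2}\Big(1+\frac Kl\Big).\qquad∎$$
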